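\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\bT{\mathbf{T}}
\def\bP{\mathbf{P}}
\newcommand{\cst}[1]{\underline{#1}}

\title{Probabilistic cellular automata with local transition matrices:\\
a short proof of the synchronization and ergodicity criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayraktar, Lu, Maggioni, Wu and Yang classified the long-time behavior of the probabilistic cellular automata in which each site reads a random neighbor and then takes one step of an irreducible $K\times K$ stochastic matrix. The automaton inherits the period of the matrix, synchronizes exactly when this period is $K$, and is exponentially ergodic exactly when it is $1$. We derive the whole classification from one short lemma about constant configurations. The lemma identifies the recurrent class for all periods at once, and it gives both directions of each criterion together.
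\end{abstract}

\section{Introduction}

A probabilistic cellular automaton (PCA) has a small local rule and an exponentially large state space, and its long-time behavior can seldom be read from the rule. Bayraktar, Lu, Maggioni, Wu and Yang \cite{BLMWY} showed that it can when the rule is linear in the empirical distribution of the neighborhood. This note gives a simpler proof of their classification.

There are $N$ sites on a cycle, each carrying a letter from $[K]=\{1,\dots,K\}$. Site $n$ has the neighborhood $V_n=\{n-n_v,\dots,n+n_v\}$, taken modulo $N$, so that $n\in V_n$. Fix a row-stochastic $K\times K$ matrix $\bT$, the \emph{local transition matrix}. At each step the sites act independently: site $n$ reads the letter $j$ at a uniformly chosen site of $V_n$ and draws its new letter from $\bT(j,\cdot)$. This defines a Markov chain $X(t)$ on $[K]^N$ with \emph{global transition matrix}
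\begin{equation}\label{eq:P}
\bP(x,y)=\prod_{n=1}^N\frac1{|V_n|}\sum_{m\in V_n}\bT(x_m,y_n).
\end{equation}

\subsection{Main results}

\paragraph{The classification.}
Let $N\ge2$ and $n_v\ge1$, and let $\bT$ be irreducible with period $d$ and cyclic classes $C_0,\dots,C_{d-1}$. We prove that
\[
\begin{cases}
C_0^N\cup\dots\cup C_{d-1}^N\text{ is the only recurrent class, and its period is }d
 &\text{(Theorem \ref{thm:class})},\\
X\text{ synchronizes}\iff d=K &\text{(Theorem \ref{thm:sync})},\\
X\text{ is exponentially ergodic}\iff d=1 &\text{(Theorem \ref{thm:erg})}.
\end{cases}
\]
These theorems contain Propositions 2.6 and 2.9, Theorems 2.7 and 2.10, and Corollary 2.11 of \cite{BLMWY}, which together form its main theorem on the dynamics. The perturbation and inference results of that paper are not treated here.

\paragraph{The simplification.}
The proof in \cite{BLMWY} treats periodic and aperiodic $\bT$ separately. It uses growing neighborhoods for transience, a further argument for the period, a letter-by-letter construction for the necessity of $d=K$, a path estimate for ergodicity, and two arguments by contradiction for its converse.

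We use two observations instead. First, from a constant configuration $\cst j=(j,\dots,j)$, reachability is known \emph{exactly}:
\[
\bP^t(\cst j,y)>0\iff \bT^t(j,y_n)>0\ \text{ for every }n.
\]
Second, a single deterministic move $x\mapsto s\circ x\circ f$, when repeated, makes every configuration constant. The recurrent class is therefore the set of configurations reachable from the constants, and the displayed equivalence computes both this set and its period.

\subsection{Related work}

\paragraph{The original proof.}
The classification is due to \cite{BLMWY}, and we keep two ideas from its proof. Letting every site follow its own path of $\bT$, as in the first half of Lemma \ref{lem}(a), comes from Proposition 2.9 there. The idea that one site can take over the whole cycle comes from Proposition 2.6 there; Lemma \ref{lem}(b) replaces that construction by a formula. The main change is the equivalence at constant configurations, which takes the place of the separate period and necessity arguments.

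\paragraph{Voter and influence models.}
For $\bT=I$, the chain \eqref{eq:P} is the synchronous voter model; see \cite{HP}. Voter models, with or without noise, are usually studied through coalescing ancestral lines \cite{Liggett,CPS}. Our map $f$ can be viewed as one possible choice of such lines, but no duality is needed. The rule \eqref{eq:P} is also a homogeneous case of Asavathiratham's influence model \cite{Asa}. As we recall it, that thesis studies recurrent classes by graph methods. We have not checked its full text, and we claim no priority for the statements below, including those of Remark \ref{rem:ext}.

\medskip
Throughout, $\cst k$ is the configuration with the letter $k$ at every site, $A>0$ means that all entries of the matrix $A$ are positive, and $\|\cdot\|_{TV}=\|\cdot\|_1$ as in \cite{BLMWY}.

\section{Dynamical properties: recurrence, synchronization and ergodicity}

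After two examples, we prove the lemma, identify the recurrent class, and read off the two criteria. We use only the following textbook facts about a finite stochastic matrix $A$; see Appendix \ref{app}.

\begin{itemize}
\item[(M1)] The recurrent classes are the closed communicating classes. Almost surely the chain enters one of them and visits each of its states infinitely often. The states of a recurrent class are positive recurrent and have a common period.

\item[(M2)] If $A$ is irreducible with period $d$, the states split into nonempty \emph{cyclic classes} $C_r$, $r\in\mathbb Z/d\mathbb Z$. Every step from $C_r$ lands in $C_{r+1}$, and for all large $\ell$ we have $A^{\ell d}(j,k)>0$ whenever $j$ and $k$ are in the same class. Moreover, $A$ is irreducible and aperiodic if and only if $A^\ell>0$ for some $\ell\ge1$.

\item[(M3)] If $A^\ell>0$ with $\ell\ge1$, then $A$ has a unique stationary distribution $\pi$, and there is $\rho\in(0,1)$ with $\|A^t(i,\cdot)-\pi\|_{TV}\le2\rho^{\lfloor t/\ell\rfloor}$ for all $i$ and all $t\ge0$.
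\end{itemize}

\subsection{Examples: the hypotheses and the period}

\begin{example}[Interaction is needed]
The synchronization criterion requires $N\ge2$ and $n_v\ge1$, which \cite{BLMWY} assumes tacitly. If $N=1$, every configuration is constant, whatever $\bT$ is. If $n_v=0$ and $\bT$ is a cyclic permutation, then $d=K$, but sites that start with different letters never agree.
\end{example}

\begin{example}[The period need not be a return time]
Let the graph of $\bT$ consist of a directed $4$-cycle and a directed $6$-cycle sharing one letter. Then $d=2$, but $\bT^2(k,k)=0$ for every $k$, and so $\bP^2(\cst k,\cst k)=0$ by Lemma \ref{lem}(a) below. Thus the claim that $\bP^d(x,x)>0$ on $C_0^N$, made in the proof of \cite[Proposition 2.6]{BLMWY}, can fail. The proposition itself is correct, and we prove it by comparing whole sets of return times.
\end{example}

\subsection{Constant configurations and the recurrent class}

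All that we need from \eqref{eq:P} is its pattern of zeros:
\begin{equation}\label{eq:step}
\bP(x,y)>0\iff\text{for every $n$ there is $m\in V_n$ with }\bT(x_m,y_n)>0.
\end{equation}

\begin{lemma}\label{lem}
Let $\bT$ be any stochastic matrix.
\begin{itemize}
\item[\rm(a)] If $\bT^t(x_n,y_n)>0$ for every $n$, then $\bP^t(x,y)>0$. The converse holds when $x$ is constant.
\item[\rm(b)] If $n_v\ge1$, then from every configuration some constant configuration is reachable.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let each site $n$ follow a path of $\bT$ of length $t$ from $x_n$ to $y_n$. Each step is allowed by \eqref{eq:step} with $m=n$. Conversely, take a path of $\bP$ of length $t$ from $x$ to $y$. Tracing the letter $y_n$ backwards with \eqref{eq:step} gives a path of $\bT$ of length $t$ from some $x_m$ to $y_n$. If $x$ is constant, then $x_m=x_n$.

(b) Regard a configuration as a map $x:[N]\to[K]$. Choose $s:[K]\to[K]$ with $\bT(k,s(k))>0$ for all $k$, and put $f(n)=\max\{n-1,1\}\in V_n$. By \eqref{eq:step}, the move $x\mapsto s\circ x\circ f$ is always allowed. Repeating it $N-1$ times gives $s^{N-1}\circ x\circ f^{N-1}$, which is constant because $f^{N-1}\equiv1$.
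\end{proof}

\begin{theorem}[Recurrent class]\label{thm:class}
Let $n_v\ge1$, and let $\bT$ be irreducible with period $d\ge1$ and cyclic classes $C_0,\dots,C_{d-1}$. Then
\[
S=C_0^N\cup\dots\cup C_{d-1}^N
\]
is the only recurrent class of $X$, and its period is $d$. In particular, every configuration outside $S$ is transient.
\end{theorem}

\begin{proof}
Let $R$ be any recurrent class. Being closed, $R$ contains a constant configuration by Lemma \ref{lem}(b), and then all of them by Lemma \ref{lem}(a) and the irreducibility of $\bT$. So $R$ is exactly the set of configurations reachable from the constants. By Lemma \ref{lem}(a) and then (M2),
\[
R=\{y:\text{ there are $j$ and $t$ with }\bT^t(j,y_n)>0\text{ for every }n\}=S.
\]
Lemma \ref{lem}(a) also gives $\bP^t(\cst j,\cst j)>0\iff\bT^t(j,j)>0$, so the period of $R$ is $d$.
\end{proof}

\subsection{Synchronization}

\begin{definition}
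A trajectory \emph{synchronizes} if $X_1(t)=\dots=X_N(t)$ for all sufficiently large $t$.
\end{definition}

\begin{theorem}[Synchronization]\label{thm:sync}
Let $N\ge2$ and $n_v\ge1$, and let $\bT$ be irreducible with period $d$. From every initial configuration, the probability of synchronizing is $1$ if $d=K$ and $0$ otherwise. When $d=K$, the synchronized motion has period $K$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:class} and (M1), the set of configurations visited infinitely often is almost surely $S$. On this event, the trajectory synchronizes if and only if $S$ contains only constants. Since $N\ge2$, this says that every $C_r$ is a single letter, that is, $d=K$. In that case $S$ has $K$ states and period $K$, so the chain runs through it cyclically.
\end{proof}

\subsection{Ergodicity}

Only part (a) of the lemma is used here, so all $N\ge1$ and $n_v\ge0$ are allowed.

\begin{theorem}[Ergodicity]\label{thm:erg}
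The matrix $\bP$ is irreducible and aperiodic if and only if $\bT$ is. In that case all configurations are positive recurrent and $\bP$ has a unique stationary distribution $\pi$. Moreover, for any $\ell\ge1$ with $\bT^\ell>0$, there is $\rho\in(0,1)$ such that
\begin{equation}\label{eq:rate}
\|\bP^t(x,\cdot)-\pi\|_{TV}\le2\rho^{\lfloor t/\ell\rfloor}\le\frac2\rho\,\big(\rho^{1/\ell}\big)^t,
\qquad x\in[K]^N,\ t\ge0.
\end{equation}
If instead $\bT$ is irreducible with period $d\ge2$, then $\bP^t(\cst j,\cdot)$ does not converge for any $j$.
\end{theorem}

\begin{proof}
Lemma \ref{lem}(a) gives $\bT^\ell>0\iff\bP^\ell>0$; for the implication from right to left, take $x$ and $y$ constant. All assertions but the last now follow from (M1)--(M3). For the last, let $j\in C_r$. By Lemma \ref{lem}(a), the law $\bP^t(\cst j,\cdot)$ is supported on $C_{r+t}^N$, so the laws at consecutive times have disjoint supports.
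\end{proof}

This completes the proof of the classification.

\begin{remark}[Extensions]\label{rem:ext}
(i) The cycle was used only to supply a map $f$ that satisfies $f(n)\in V_n$ and has a constant iterate. On any finite connected graph with $n\in V_n$, one can take the parent map of a rooted spanning tree, with the root as its own parent. This gives the extension to connected graphs noted in \cite{BLMWY}. Linearity was not used either: the theorems hold for every stochastic matrix $\bP$ satisfying \eqref{eq:step}.

(ii) Let $n_v\ge1$ and let $\bT$ be arbitrary. If $B$ is a recurrent class of $\bT$, then $B^N$ is closed by \eqref{eq:step}. Theorem \ref{thm:class}, applied with the alphabet $B$, shows that $B^N$ contains exactly one recurrent class of $\bP$, whose period is that of $B$. There are no other recurrent classes, because by Lemma \ref{lem} every configuration leads to a constant and from there into some $B^N$. For $N\ge2$, it follows from Theorem \ref{thm:sync} that $X$ synchronizes almost surely from every initial configuration if and only if each such $B$ has period $|B|$. This covers both examples in \cite[Remark 2.8]{BLMWY}.
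\end{remark}

\section{Future work}

Like the original proof, this one gives no useful control of the rate in \eqref{eq:rate} as $N$ grows. For the two-letter noisy voter model in continuous time, Cox, Peres and Steif \cite{CPS} proved cutoff at a time of order $\log N$ on a class of graphs that includes cycles. It is natural to ask which aperiodic matrices $\bT$ produce cutoff in \eqref{eq:P}, and at what time. Infinite graphs also need another argument, since on an infinite, locally finite graph no map with $f(n)\in V_n$ has a constant iterate.

\appendix
\section{Preliminaries on Markov chains}\label{app}

Facts (M1) and (M2) belong to the standard classification of states; see \cite[Sections 1.5, 1.7 and 1.8]{Norris}. The cyclic decomposition is \cite[Theorem 1.8.4]{Norris}, which is also quoted in \cite{BLMWY}. In the last sentence of (M2), one direction is the case $d=1$ of that decomposition. For the other, $A^\ell>0$ implies $A^{\ell+1}>0$, so $A$ is irreducible and its period divides both $\ell$ and $\ell+1$.

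Fact (M3) is the usual convergence theorem, and we recall Doeblin's argument for it. Let $U$ be the stochastic matrix with all entries equal. Since $A^\ell>0$, for $\rho<1$ close enough to $1$ we can write $A^\ell=(1-\rho)U+\rho Q$ with $Q$ stochastic. A row vector $\nu$ with sum zero satisfies $\nu U=0$, and hence $\|\nu A^\ell\|_1\le\rho\|\nu\|_1$. Stochastic matrices preserve the sum of a row vector and do not increase its $\ell_1$ norm, so $\|\nu A^t\|_1\le\rho^{\lfloor t/\ell\rfloor}\|\nu\|_1$. Every finite chain has a stationary distribution $\pi$. Taking $\nu=\delta_i-\pi$ gives the bound, and the bound shows that $\pi$ is unique.

\begin{thebibliography}{9}

\bibitem{Asa}
C.~Asavathiratham.
\newblock \emph{The influence model: a tractable representation for the dynamics of networked Markov chains}.
\newblock PhD thesis, Massachusetts Institute of Technology, 2001.

\bibitem{BLMWY}
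E.~Bayraktar, F.~Lu, M.~Maggioni, R.~Wu, and S.~Yang.
\newblock Probabilistic cellular automata with local transition matrices: synchronization, ergodicity, and inference.
\newblock arXiv:2405.02928, 2024.

\bibitem{CPS}
J.~T. Cox, Y.~Peres, and J.~E. Steif.
\newblock Cutoff for the noisy voter model.
\newblock \emph{Ann. Appl. Probab.}, 26(2):917--932, 2016.

\bibitem{HP}
Y.~Hassin and D.~Peleg.
\newblock Distributed probabilistic polling and applications to proportionate agreement.
\newblock \emph{Inform. and Comput.}, 171(2):248--268, 2001.

\bibitem{Liggett}
T.~M. Liggett.
\newblock \emph{Interacting Particle Systems}.
\newblock Springer, 1985.

\bibitem{Norris}
J.~R. Norris.
\newblock \emph{Markov Chains}.
\newblock Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
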